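\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\dist}{dist}

\title{Zeroth-Order Stochastic ADMM under One-Sided Curvature:\\ Near-Optimal Query Complexity from the Smoothness of the Mean Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order stochastic ADMM methods solve linearly constrained nonconvex finite-sum problems with nonsmooth penalties from function values alone. Their best known query complexity is $O(nd+d\sqrt n\,L_{\max}\Delta/\epsilon)$, where $L_{\max}$ is the smoothness constant of the $n$ components, $d$ is the dimension and $\Delta$ is the initial gap. However, $L_{\max}$ can be $n$ times the smoothness constant of the mean loss, and then the existing bounds gain nothing over full gradients. In this paper, we assume only that the \emph{mean} loss is $L$-smooth and that the curvature of the components is bounded by $L$ \emph{on one side}. We propose the ZO-Tree-ADMM method and prove that it converges at the rate $O(L\Delta/T)$, without bounded gradients, and has query complexity
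$\tilde O(nd+d\sqrt{n\min\{n,d\}}\,L\Delta/\epsilon)$.
On this class, the gain over earlier bounds is a factor $\sqrt{n/d}$ when $n\ge d$, up to logarithms. Moreover, when function values have inverse-polynomial precision, we prove a lower bound for all randomized algorithms that matches the leading term up to logarithms. Finally, in the same model, we show that $\tilde\Omega(nd\,L\Delta/\epsilon)$ queries are necessary if the one-sided condition is dropped.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM) treats a loss and several structured penalties separately. This is useful in black-box learning, where the penalties are known but the loss can only be evaluated. We study the problem
\begin{equation}\label{eq:p}
\min_{x,y}\ F(x,y):=f(x)+\sum_{j=1}^k\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c,
\end{equation}
where $f=\avg f_i$ is a nonconvex black-box function on $\R^d$, and the $\psi_j$ are known real-valued convex functions.

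Huang, Gao, Chen and Huang \cite{H19} proposed ZO-SVRG-ADMM and ZO-SAGA-ADMM for \eqref{eq:p}. Their main theorems assume smooth components and a bounded gradient. They bound the squared stationarity residual after $T$ iterations by $O(d^{2l}/T)+O(d^{2+2l}\mu^2)$, where $\mu$ is the smoothing parameter and $l\in\{0,\frac12,1\}$ selects the batch size. The resulting query complexity is $O(nd+d^{4/3}n^{2/3}/\epsilon)$. ZO-SPIDER-ADMM \cite{H24} reduced it to $O(nd+d\sqrt n/\epsilon)$.

These bounds hide a smoothness constant of the components. For $q=1,2$, let $L_q$ be the least constant with
\[
\Big(\avg\|\nabla f_i(x)-\nabla f_i(x')\|^q\Big)^{1/q}\le L_q\|x-x'\|\quad\text{for all }x,x',
\]
and let $L_{\max}$ be the largest Lipschitz constant of the $\nabla f_i$. Then $L_1\le L_2\le L_{\max}$. The analyses in \cite{H19,H24} use $L_{\max}$, and the sharper analyses of recursive variance reduction use $L_2$ \cite{Fang,PAGE}. Both constants are large for losses such as a slightly rounded hinge, where every component bends sharply but different components bend in different places. Even for convex components with an $L$-smooth mean, one can have $L_{\max}\asymp nL$ and $L_2\asymp\sqrt nL$.

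In this paper, we show that neither constant is needed. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{General bound}&\textbf{Worst case, Assumptions 1--2}\\\hline
ZO-SVRG-ADMM&\cite{H19}&$d^2n^{2/3}L_{\max}$&$d^2n^{5/3}L$\\
ZO-SAGA-ADMM&\cite{H19}&$d^{4/3}n^{2/3}L_{\max}$&$d^{4/3}n^{5/3}L$\\
ZO-SPIDER-ADMM&\cite{H24}&$d\sqrt nL_{\max}$&$dn^{3/2}L$\\
SPIDER/PAGE by differences&\cite{Fang,PAGE}&$d\sqrt nL_2$&$dnL$\\
Full finite differences&&$dnL$&$dnL$\\\hline
ZO-Tree-ADMM&Theorems \ref{t1}, \ref{t2}&$d\sqrt n\max\{L,L_1\}$&$d\sqrt{n\min\{n,d\}}\,L$\\
Lower bound (finite precision)&Theorem \ref{t3}&$d\sqrt n\max\{L,L_1\}$&$d\sqrt{n\min\{n,d\}}\,L$\\\hline
\end{tabular}
\caption{Coefficient of $\Delta/\epsilon$ in the query complexity. Logarithms and constants of the constraint are omitted. SPIDER and PAGE are stated for unconstrained problems.}\label{tab}
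\end{table}

\subsection{Challenges and Contributions}
There are two main \textbf{challenges}.
\begin{itemize}
\item A change of $\nabla f$ may be caused by a single component, and this component varies along the trajectory. Thus the important components must be predicted from function values.
\item Even with such a prediction, the variance of a gradient difference may be linear in the step length instead of quadratic. The usual one-step recursion then accumulates too much error.
\end{itemize}
Our \textbf{contributions} are as follows.
\begin{itemize}
\item[1)] We show that one-sided curvature and a smooth mean imply $L_1\le7\sqrt{\min\{n,d\}}\,L$. We also show that $2d+1$ values of a component bound its gradient variation on a whole ball.
\item[2)] We build an ADMM on these facts, with rate $O(L\Delta/T)$ and $\tilde O(d\sqrt n\max\{1,L_1/L\})$ amortized queries per iteration. A variant handles arbitrary constraint matrices.
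\item[3)] We prove a nearly matching lower bound for every ratio $L_1/L\ge1$ that can occur, and we prove that the one-sided condition cannot be dropped.
\end{itemize}

\section{Related Works}
Zeroth-order variance reduction for smooth components is studied in \cite{Fang,Ji,ZIVR}, and with linear constraints in \cite{H19,H24}. The last two are the closest earlier works. Importance sampling with fixed probabilities replaces $L_{\max}$ by an average of the global constants of the components \cite{HR}. This does not help when all those constants are large. Allen-Zhu \cite{AZ} separates the upper and lower curvature of the components, with bounds that depend on both.

Several ingredients of our method are borrowed. Nested reference points appear in \cite{SNVRG}, and gradient differences on a binary tree in \cite{Asi}. Allocating effort after a pilot measurement is a form of double sampling \cite{Neyman}. The descent analysis of the ADMM steps follows \cite{LP,WYZ}.

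For lower bounds, Peng, Tang and Jia \cite{PTJ} proved that the factor $\sqrt n$ is necessary for first-order methods under individual smoothness, by spreading a weak signal over the components. Xia and Yuan \cite{XY} proved that the factor $d$ is necessary for a single function in high dimension, using a chain with gated stages. Our construction uses related ideas, as well as the hidden directions and soft projection of \cite{Carmon} and a direct-sum information argument in the style of \cite{BJKS}. Recursive hard instances also occur in \cite{XY,OPW}.

\subsection{Notations}
Norms are Euclidean or spectral, and $C$ denotes absolute constants that may change between occurrences. We write $y=(y_1,\dots,y_k)$ and $B=[B_1,\dots,B_k]$. For $A\ne0$, let $\sigma$ be the smallest positive eigenvalue of $A^TA$, let $\beta=\max\{\|A\|^2,\|B\|^2\}$, and let $\kappa=\beta/\sigma$. We put $J=\log_2(2n)$. A \emph{random direction} is a uniformly distributed unit vector.

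\section{Preliminaries}
We use the stationarity criterion of \cite{H19}.
\begin{definition}
Let
\[
\mathcal R(x,y,\lambda)=\|\nabla f(x)-A^T\lambda\|^2+\sum_{j=1}^k\dist(B_j^T\lambda,\partial\psi_j(y_j))^2+\|Ax+By-c\|^2 .
\]
A random triple $(x,y,\lambda)$ is $\epsilon$-stationary if $\E\mathcal R(x,y,\lambda)\le\epsilon$.
\end{definition}

\begin{assumption}\label{a1}
The gradient of the mean loss $f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
For a known sign $\varsigma\in\{1,-1\}$, every function $h_i=\varsigma f_i+\frac L2\|\cdot\|^2$ is convex.
\end{assumption}
\begin{assumption}\label{a3}
We are given a feasible $(x_0,y^0)$ and $\Delta>0$ with $F(x_0,y^0)-\inf f-\sum_j\inf\psi_j\le\Delta$.
\end{assumption}
\begin{assumption}\label{a4}
$A\neq0$, and the range of $A$ contains $c$ and the range of $B$.
\end{assumption}

If all components are $L$-smooth, then Assumptions \ref{a1} and \ref{a2} hold. With $\varsigma=1$, Assumption \ref{a2} is weak convexity. With $\varsigma=-1$, it is the usual quadratic upper bound on $f_i$. Assumption \ref{a4} holds when $A$ has full row rank, and only Theorem \ref{t1} uses it.

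A query $(i,x)$ returns $\tilde f_i(x)$, where $\tilde f_i$ is measurable and $|\tilde f_i-f_i|\le\delta$. Exact values correspond to $\delta=0$. We put $\tilde h_i=\varsigma\tilde f_i+\frac L2\|\cdot\|^2$ and $h=\avg h_i$.

Throughout, $\gamma\ge1$ is a known number with $L_1\le\gamma L$. This is not an extra assumption: by Lemma \ref{l1}, the components are differentiable and
\begin{equation}\label{eq:gamma}
\gamma=7\sqrt{\min\{n,d\}}
\end{equation}
is always valid.

\section{Fast Zeroth-Order Stochastic ADMM}
Given the number of iterations $T$, set
\[
r=\sqrt{\frac{\Delta}{LT}},\qquad V=\frac{L^2r^2}{8J^2},\qquad \eta=\frac{Lr}{32dJ},\qquad \mu=\frac{\eta}{nL}.
\]
Let $m$ be the largest power of two not exceeding $\max\{1,\sqrt n/(\gamma J^{3/2})\}$. For a unit vector $u$, define
\[
P_i(x,u)=\frac{\tilde h_i(x+\mu u)-\tilde h_i(x-\mu u)}{2\mu}.
\]
Our gradient estimator has three parts. Every random draw is fresh.

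\paragraph{Sampling weights.} At a reference point $\tilde x$, draw a uniformly random orthonormal basis $u_1,\dots,u_d$. With $R=2\sqrt d\,mr$, compute the vectors $\tilde s_i\in\R^d$ with entries
\[
\tilde s_{ij}=\tilde h_i(\tilde x+Ru_j)+\tilde h_i(\tilde x-Ru_j)-2\tilde h_i(\tilde x)+4\delta .
\]
Then set
\begin{equation}\label{eq:U}
U_i=\frac4R\Big(\|\tilde s_i\|+\frac1n\sum_{i'=1}^n\|\tilde s_{i'}\|\Big)+d\gamma Lmr,\qquad \bar U=\avg U_i,\qquad c_i=\frac{\bar U}{U_i}\le2 .
\end{equation}

\paragraph{Gradient differences.} Let $z,z'$ lie within distance $mr$ of $\tilde x$, with $\|z-z'\|\le\ell\le mr$. Write $a_i(u)=P_i(z,u)-P_i(z',u)$. One sample $Z$ is generated as follows.
\begin{enumerate}
\item Draw $i$ with probability $U_i/(n\bar U)$.
\item Draw two random directions $u',u''$ and set $\hat a=\sqrt d\,(\max\{|a_i(u')|,|a_i(u'')|\}+2\eta)$.
\item Draw $N=\lceil dc_i\hat a/\bar U\rceil$ random directions $u_l$ and set $Z=\frac{c_id}{N}\sum_{l=1}^Na_i(u_l)u_l$.
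\end{enumerate}
We denote by $\mathrm{Diff}(z,z',\ell)$ the average of $\lceil24\bar U\gamma L\ell/V\rceil$ independent samples.

\paragraph{The tree.} Algorithm \ref{alg1} cuts the trajectory into pieces of length at most $r$. It represents each gradient by one full estimate and at most $\log_2m$ differences.

\begin{algorithm}[h]
\caption{Gradient estimate $v_t$ at $x_t$ (the state is kept between calls)}\label{alg1}
\begin{algorithmic}[1]
\STATE If $t=0$, start a list with $z_0=x_0$. Otherwise split $[x_{t-1},x_t]$ into $\max\{1,\lceil\|x_t-x_{t-1}\|/r\rceil\}$ equal pieces and append their far endpoints to the list.
\FOR{each new point $z_s$, in order}
\IF{$m$ divides $s$}
\STATE Set $G_s=\avg\sum_{j=1}^dP_i(z_s,e_j)e_j$, and compute \eqref{eq:U} at $\tilde x=z_s$.
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $s$. Set $G_s=G_{s-2^j}+\mathrm{Diff}(z_s,z_{s-2^j},2^jr)$.
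\ENDIF
\ENDFOR
\STATE \textbf{Output:} $v_t=\varsigma(G_s-Lx_t)$, where $s$ is the last index.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} uses these estimates in the augmented Lagrangian
\[
\mathcal L_\rho(x,y,\lambda)=F(x,y)-\ip{\lambda}{Ax+By-c}+\frac\rho2\|Ax+By-c\|^2 .
\]
Each $y_j$-update is one proximal step of $\psi_j$. The $x$-update solves a linear system with a fixed matrix.

\begin{algorithm}[h]
\caption{ZO-Tree-ADMM}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $x_0$, $y^0$, $\lambda_0=0$, $\rho=300L/\sigma$ and $H_j=\rho(2\beta I-B_j^TB_j)$.
\FOR{$t=0,\dots,T-1$}
\STATE Obtain $v_t$ from Algorithm \ref{alg1}.
\STATE $y_j^{t+1}=\arg\min_{y_j}\mathcal L_\rho(x_t,y_{<j}^{t+1},y_j,y_{>j}^t,\lambda_t)+\frac12(y_j-y_j^t)^TH_j(y_j-y_j^t)$ for $j=1,\dots,k$.
\STATE $x_{t+1}=\arg\min_x\ip{v_t-A^T\lambda_t}{x}+L\|x-x_t\|^2+\frac\rho2\|Ax+By^{t+1}-c\|^2$.
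\STATE $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By^{t+1}-c)$.
\ENDFOR
\STATE \textbf{Output:} $(\hat x,\hat y,\hat\lambda)=(x_t,y^t,\lambda_t)$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
All proofs are in the Supplementary Materials.

\subsection{Convergence Analysis of ZO-Tree-ADMM}
\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $0\le\delta\le\Delta/(2048nd^2J^2T)$. Then Algorithm \ref{alg2} satisfies
\[
\E\mathcal R(\hat x,\hat y,\hat\lambda)\le C\Big(k\kappa^2+\frac{\sigma}{L^2}\Big)\frac{L\Delta}{T},
\]
and its expected number of queries is at most
\begin{equation}\label{eq:cost}
C\big(nd+\gamma d\sqrt n\,J^{3/2}\,T\big).
\end{equation}
\end{theorem}

\begin{remark}
The choice $L=L_{\max}$, $\gamma=1$ recovers the query bound of \cite{H24} up to the factor $J^{3/2}$. The following example shows the gain. Let $d$ divide $n$. Let $\theta$ vanish on $(-\infty,0]$, with $\theta'(t)=\min\{t,1\}$ for $t\ge0$. For any $1$-smooth $\phi$ that is bounded below, take the components
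\[
\phi(x)+n\,\theta(\ip{e_j}{x}-l),\qquad 1\le j\le d,\quad 1\le l\le n/d .
\]
The intervals on which the second terms bend have disjoint interiors, so Assumptions \ref{a1} and \ref{a2} hold with $L=2$. However, every component has smoothness constant at least $n-1$, and $L_2\ge\sqrt n-1$. Thus all earlier entries of Table \ref{tab} are $\Omega(nd)$, whereas \eqref{eq:gamma} gives $\tilde O(d^{3/2}\sqrt n)$.
\end{remark}

\subsection{Convergence Analysis for Arbitrary Constraints}
The constraint constants can be removed by doing more work between queries. Let
\[
M_t(x,y)=\ip{v_t}{x}+L\|x-x_t\|^2+\sum_j\psi_j(y_j).
\]
Replace steps 4--6 of Algorithm \ref{alg2} by any procedure that returns a feasible $(x_{t+1},y^{t+1})$ and a multiplier $\lambda_{t+1}$ with
\begin{equation}\label{eq:inner}
M_t(x_{t+1},y^{t+1})\le M_t(x_t,y^t),\qquad
\dist\big([A,B]^T\lambda_{t+1},\partial M_t(x_{t+1},y^{t+1})\big)^2\le\frac{L\Delta}T .
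\end{equation}
This convex subproblem needs no queries. Since $M_t$ is finite and bounded below, one sufficiently long proximal step on the feasible set satisfies \eqref{eq:inner}.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $A$ and $B$ are arbitrary, and $\delta$ is as in Theorem \ref{t1}. Then this variant satisfies $\E\mathcal R(\hat x,\hat y,\hat\lambda)\le CL\Delta/T$, with expected query count \eqref{eq:cost}. In particular, an $\epsilon$-stationary point can be found with
\[
O\Big(nd+d\sqrt{n\min\{n,d\}}\,J^{3/2}\,\Big\lceil\frac{L\Delta}{\epsilon}\Big\rceil\Big)
\]
queries in expectation.
\end{theorem}

\subsection{Lower Bounds}
\begin{theorem}\label{t3}
There is an absolute constant $C_0$ with the following property. Let $\delta>0$, $T_\epsilon=L\Delta/\epsilon$ and $\Xi=2+\log(1+nd+T_\epsilon+\Delta/\delta)$, and suppose that $d\ge\Xi^{C_0}$. Consider \eqref{eq:p} with $k=1$, $A=I$, $B=-I$, $c=0$ and $\psi_1=0$.
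\begin{itemize}
\item[(a)] Let $1\le\gamma\le\sqrt{\min\{n,d\}}$ and $T_\epsilon\ge\Xi^{C_0}\sqrt n/\gamma$. Suppose that a randomized algorithm returns an $\epsilon$-stationary point whenever Assumptions \ref{a1}--\ref{a3} hold, $L_1\le\gamma L$, and the oracle error is at most $\delta$. Then its expected number of queries on some such instance is at least $\Xi^{-C_0}\gamma d\sqrt n\,T_\epsilon$.
\item[(b)] Let $T_\epsilon\ge\Xi^{C_0}$. If the algorithm must succeed under Assumptions \ref{a1} and \ref{a3} alone, then the lower bound is $\Xi^{-C_0}nd\,T_\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\delta$ equals the tolerance in Theorem \ref{t2}, or is smaller by a polynomial factor, then $\Xi=O(\log(ndT_\epsilon))$. Hence the minimax query complexity in the range of part (a) is $\tilde\Theta(\gamma d\sqrt n\,L\Delta/\epsilon)$. In particular, the additional factor $\sqrt d$ for $n\ge d$ is unavoidable. Our upper bounds include exact values, but we do not claim the lower bounds for $\delta=0$.
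\end{remark}

\section{Conclusions}
We proved that zeroth-order stochastic ADMM keeps its $O(1/T)$ rate and a $\sqrt n$ dependence on the sample size when only the mean loss has a good smoothness constant and the components have one-sided curvature. In the worst case, this weaker assumption costs a factor $\sqrt{\min\{n,d\}}$, which is necessary at finite precision. Removing the logarithmic factors and extending the lower bounds to exact values remain open.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. ICML, 2017.
\bibitem{Asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.
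\bibitem{Borell} C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
\bibitem{Carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{DCT} A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.
\bibitem{Fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{HR} S. Horv\'ath, P. Richt\'arik. Nonconvex variance reduced optimization with arbitrary sampling. ICML, 2019.
\bibitem{H19} F. Huang, S. Gao, S. Chen, H. Huang. Zeroth-order stochastic alternating direction method of multipliers for nonconvex nonsmooth optimization. IJCAI, 2019.
\bibitem{H24} F. Huang, S. Gao, J. Pei, H. Huang. Nonconvex zeroth-order stochastic ADMM methods with lower function query complexity. arXiv:1907.13463.
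\bibitem{Ji} K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
\bibitem{LP} G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim., 2015.
\bibitem{PAGE} Z. Li, H. Bao, X. Zhang, P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{Neyman} J. Neyman. Contribution to the theory of sampling human populations. J. Amer. Statist. Assoc., 1938.
\bibitem{OPW} W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{PTJ} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
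\bibitem{WYZ} Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput., 2019.
\bibitem{XY} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{ZIVR} S. Zhang, Y. Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
\bibitem{SNVRG} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
\end{thebibliography}

\appendix
\section{Supplementary Materials}
We use the following standard facts. For a random direction $u\in\R^p$, a fixed unit vector $e$ and $t>0$,
\begin{equation}\label{eq:sphere}
\Pr(|\ip ue|\le t)\le t\sqrt p,\qquad \Pr(\ip ue>t)\le e^{-pt^2/2}.
\end{equation}
A standard Gaussian vector in $\R^p$ has norm in $[\sqrt p/2,2\sqrt p]$ except with probability $2e^{-p/C}$. A standard Gaussian $n\times p$ matrix has norm at most $\sqrt n+\sqrt p+t$ except with probability $e^{-t^2/2}$.

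\subsection{Theoretical Analysis of the Gradient Estimator}
In this subsection, Assumptions \ref{a1} and \ref{a2} hold and $\delta$ is as in Theorem \ref{t1}. The latter condition is the same as $\delta\le\eta\mu/2$.

\begin{lemma}\label{l1}
Each $h_i$ is differentiable, and $|P_i(x,u)-\ip{\nabla h_i(x)}u|\le\eta$. Moreover, $L_1\le7\sqrt{\min\{n,d\}}\,L$.
\end{lemma}
\begin{proof}
For now, let $\nabla h_i(x)$ denote any subgradient, and put
\[
D_i(z,x)=h_i(z)-h_i(x)-\ip{\nabla h_i(x)}{z-x}\ge0 .
\]
The average of these subgradients is a subgradient of the $2L$-smooth convex function $h$, so it equals $\nabla h(x)$. Hence
\begin{equation}\label{eq:breg}
\avg D_i(z,x)\le L\|z-x\|^2 .
\end{equation}
In particular $0\le D_i(z,x)\le nL\|z-x\|^2$. This proves differentiability, and it bounds the error of $P_i$ by $nL\mu/2+\delta/\mu\le\eta$.

Let $w_i=\nabla h_i(x')-\nabla h_i(x)$. The identity $D_i(z,x)=D_i(z,x')+D_i(x',x)+\ip{w_i}{z-x'}$ gives
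\begin{equation}\label{eq:three}
D_i(z,x)\ge\max\{0,\ip{w_i}{z-x'}\}.
\end{equation}
Take $t=\|x-x'\|$ and $z=x'\pm tu$ with $\|u\|=1$. Adding the two inequalities and using \eqref{eq:breg}, we get $\avg|\ip{w_i}u|\le4Lt\|u\|$. By homogeneity this holds for all $u$.

Now let $u$ be standard Gaussian on the span of the $w_i$, whose dimension is at most $\min\{n,d\}$. Taking expectations yields $\avg\|w_i\|\le4\sqrt{\pi/2}\sqrt{\min\{n,d\}}\,Lt$. Passing from $h_i$ to $f_i$ adds at most $Lt$.
\end{proof}

\begin{lemma}\label{l2}
If $z,z'$ lie within distance $mr$ of $\tilde x$, then $\|\nabla h_i(z)-\nabla h_i(z')\|\le U_i$ for every choice of the basis. Moreover, $\E\bar U\le Cd\gamma Lmr$.
\end{lemma}
\begin{proof}
The function $\phi_i(b)=D_i(\tilde x+b,\tilde x)+D_i(\tilde x-b,\tilde x)$ is even, convex and nonnegative, and $\phi_i(0)=0$. Put $s_{ij}=\phi_i(Ru_j)$, so that $s_{ij}\le\tilde s_{ij}\le s_{ij}+8\delta$.

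If $\|b\|\le2mr$, then $\sum_j|\ip b{u_j}|\le R$. Thus $b$ is a convex combination of $0$ and the points $\pm Ru_j$, and
\[
D_i(\tilde x+b,\tilde x)\le\sum_j\frac{|\ip b{u_j}|}R\,s_{ij}\le\frac{2mr\|s_i\|}R .
\]
Apply \eqref{eq:three} at the point obtained by moving a distance $mr$ from $z$ in the direction $\nabla h_i(z)-\nabla h_i(\tilde x)$. This gives $\|\nabla h_i(z)-\nabla h_i(\tilde x)\|\le2\|s_i\|/R$. The same holds for $z'$, which proves the first claim.

For the second claim we use Borell's argument \cite{Borell}. Let $b$ be uniform in the unit ball, and let $\mathcal K$ be a symmetric closed convex set. Since $\frac12(3\mathcal K)^c+\frac12\mathcal K\subseteq\mathcal K^c$, the Brunn--Minkowski inequality gives
\[
\Pr(b\notin3\mathcal K)\Pr(b\in\mathcal K)\le\Pr(b\notin\mathcal K)^2 .
\]
Therefore $\Pr(b\notin3\mathcal K)\le4\Pr(b\notin\mathcal K)^2$, the case $\Pr(b\in\mathcal K)\le\frac12$ being trivial. Choose $\mathcal K=\{b:\phi_i(6Rb)\le t\}$. The function $\phi_i$ is nondecreasing along rays and $\Pr(\|b\|\ge\frac12)\ge\frac12$, so
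\[
\Pr(s_{ij}>t)\le2\Pr(\phi_i(2Rb)>t)\le8\Pr(\phi_i(6Rb)>t)^2 .
\]
By Minkowski's integral inequality,
\[
(\E s_{ij}^2)^{1/2}\le\int_0^\infty\Pr(s_{ij}>t)^{1/2}\,dt\le\sqrt8\,\E\phi_i(6Rb).
\]
Hence $\E\|s_i\|\le\sqrt{8d}\,\E\phi_i(6Rb)$, and \eqref{eq:breg} gives $\avg\E\|s_i\|\le C\sqrt d\,LR^2$. Substituting in \eqref{eq:U} and using $\delta\le Lr^2$ completes the proof.
\end{proof}

\begin{lemma}\label{l3}
Conditionally on the past, $\mathrm{Diff}(z,z',\ell)$ estimates $\nabla h(z)-\nabla h(z')$ with mean squared error at most $V$. Each of its samples uses at most $32$ queries in expectation.
\end{lemma}
\begin{proof}
Let $w_i=\nabla h_i(z)-\nabla h_i(z')$ and $\alpha=2\gamma L\ell$. The index $i$ has probability $1/(nc_i)$. By Lemma \ref{l2} and the definition of $\gamma$,
\[
c_i\|w_i\|\le\bar U,\qquad \E c_i=1,\qquad \E[c_iw_i]=\nabla h(z)-\nabla h(z'),\qquad \E[c_i\|w_i\|]\le\alpha .
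\]
Let $e$ be the direction of $w_i$, chosen arbitrarily if $w_i=0$, and put $Y=\sqrt d\max\{|\ip e{u'}|,|\ip e{u''}|\}$. Given $i$, we have $\E Y\le2$. Also $\Pr(Y\le t)\le t^2$ by \eqref{eq:sphere}, so $\E Y^{-1}\le2$. By Lemma \ref{l1},
\[
\|w_i\|Y\le\hat a\le\|w_i\|Y+4\sqrt d\,\eta .
\]
Since $\bar U\ge d\gamma Lmr$, it follows that $\E N\le1+d(2\alpha+4\sqrt d\eta)/\bar U\le6$. A sample uses $4(N+2)$ queries, which gives the cost bound.

Let $Z^\circ$ be the sample $Z$ with $a_i(u_l)$ replaced by $\ip{w_i}{u_l}$ and with the same $N$. Then $\|Z-Z^\circ\|\le4d\eta$, and $Z^\circ$ is unbiased. Using $d/N\le\bar U/(c_i\hat a)$, we obtain
\[
\E\|Z^\circ\|^2=\E\Big[c_i^2\|w_i\|^2\Big(1+\frac{d-1}N\Big)\Big]\le\bar U\,\E\big[c_i\|w_i\|(1+Y^{-1})\big]\le3\bar U\alpha .
\]
There are at least $12\bar U\alpha/V$ samples, so the mean squared error is at most $V/2+32d^2\eta^2\le V$.
\end{proof}

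From now on, we write
\[
d_t=x_{t+1}-x_t,\qquad \varepsilon_t=v_t-\nabla f(x_t),\qquad X_t=L^2\sum_{t'<t}\|d_{t'}\|^2,\qquad E_t=\sum_{t'<t}\|\varepsilon_{t'}\|^2 .
\]

\begin{lemma}\label{l4}
Let the inputs of Algorithm \ref{alg1} be chosen adaptively. Suppose that $X_t\le4L\Delta+4E_t$ holds on every run, for all $t\le T$. Then $\E X_T\le9L\Delta$ and $\E E_T\le2L\Delta$, and the expected number of queries is bounded by \eqref{eq:cost}.
\end{lemma}
\begin{proof}
Let $S_t$ be the number of list points created for $x_0,\dots,x_{t-1}$. Since $\max\{1,\lceil a\rceil\}\le1+a^2$ for $a\ge0$,
\[
S_t\le t+X_{t-1}/(L^2r^2).
\]
The error of $G_s$ is a sum of at most $1+\log_2m\le J$ terms. One term comes from a full estimate and has squared norm at most $d\eta^2\le V$. The others are errors $\omega_{s'}$ of calls to $\mathrm{Diff}$. If $2^{j(s')}$ is the largest power of two dividing $s'$, then $\omega_{s'}$ enters $G_s$ only for $s'\le s<s'+2^{j(s')}$. By the Cauchy--Schwarz inequality,
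\[
E_t\le J\Big(VS_t+\sum_{s<S_t,\ m\nmid s}2^{j(s)}\|\omega_s\|^2\Big).
\]
The event $\{s<S_t\}$ is determined before $\omega_s$ is sampled. Thus Lemma \ref{l3} lets us replace $\|\omega_s\|^2$ by $V$ in expectation. For each of the $\log_2m$ possible values of $j(s)$, the weights $2^{j(s)}$ sum to at most $S_t$. Consequently
\[
\E E_t\le J^2V\,\E S_t\le\tfrac18(L\Delta+\E X_{t-1}).
\]
Induction on $t$ now gives $\E X_t\le9L\Delta$. Hence $\E E_T\le2L\Delta$ and $\E S_T\le10T$.

Call a group of $m$ list points that starts at a multiple of $m$ an epoch. Its first point costs $O(nd)$ queries, and there is no other cost if $m=1$. If $m>1$, the epoch has at most $m/2^j$ calls with $\ell=2^jr$. By Lemmas \ref{l2} and \ref{l3}, their total expected cost, given the history before the epoch, is at most
\[
C\big(m+J\gamma Lmr\,\E\bar U/V\big)\le C(m+d\gamma^2m^2J^3)\le Cnd .
\]
The expected number of epochs is at most $1+10T/m$, and $1/m\le2\gamma J^{3/2}/\sqrt n$. This proves \eqref{eq:cost}.
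\end{proof}

\subsection{Theoretical Analysis of the ZO-Tree-ADMM}
\begin{proof}[Proof of Theorem \ref{t1}]
Let $w_t=A^T\lambda_t-\nabla f(x_t)$, and abbreviate $X=X_T$ and $E=E_T$. Put
\[
W=\sum_{t=1}^T\|w_t\|^2,\qquad Y=L\rho\beta\sum_{t<T}\|y^{t+1}-y^t\|^2,\qquad Z=\sigma\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|^2 .
\]

\emph{Dual variables.} Steps 5 and 6 give $A^T\lambda_{t+1}=v_t+2Ld_t$. Hence
\[
\|w_{t+1}\|\le\|\varepsilon_t\|+3L\|d_t\|,\qquad A^T(\lambda_{t+1}-\lambda_t)=\varepsilon_t+2Ld_t-w_t .
\]
By Assumption \ref{a4}, all multipliers lie in the range of $A$, where $\sigma\|\lambda\|^2\le\|A^T\lambda\|^2$. Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$, so $\|w_0\|^2\le2L\Delta$. Therefore
\begin{equation}\label{eq:WZ}
W\le2E+18X,\qquad Z\le3(E+4X+2L\Delta+W)\le9E+66X+6L\Delta .
\end{equation}

\emph{Descent.} Since $H_j\succeq\rho\beta I$, step 4 decreases $\mathcal L_\rho$ by at least $\frac{\rho\beta}2\|y^{t+1}-y^t\|^2$. The objective of step 5 is $2L$-strongly convex. By Assumption \ref{a1}, this step changes $\mathcal L_\rho$ by at most
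\[
-\ip{\varepsilon_t}{d_t}-\tfrac{3L}2\|d_t\|^2\le\tfrac1{2L}\|\varepsilon_t\|^2-L\|d_t\|^2 .
\]
Step 6 increases $\mathcal L_\rho$ by $\|\lambda_{t+1}-\lambda_t\|^2/\rho$. Initially $\mathcal L_\rho=F(x_0,y^0)$. At the end,
\[
\mathcal L_\rho(x_T,y^T,\lambda_T)\ge F(x_T,y^T)-\frac{\|\lambda_T\|^2}{2\rho}
\ge F(x_T,y^T)-\frac{\|\nabla f(x_T)\|^2+\|w_T\|^2}{300L},
\]
which is at least $\inf f+\sum_j\inf\psi_j-W/(300L)$. Summing the changes gives
\[
X+Y/2\le L\Delta+E/2+(Z+W)/300 .
\]
With \eqref{eq:WZ}, this yields $X+Y\le3L\Delta+2E$. The same argument works for every horizon $t\le T$, so Lemma \ref{l4} applies. It gives the query bound and shows that $X,Y,Z,W$ all have expectation $O(L\Delta)$.

\emph{Residual.} By the optimality condition of step 4, the set $\partial\psi_j(y_j^{t+1})-B_j^T\lambda_{t+1}$ contains
\[
\rho B_j^T\Big(Ad_t+\sum_{i>j}B_i(y_i^{t+1}-y_i^t)\Big)-H_j(y_j^{t+1}-y_j^t).
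\]
This vector has norm at most $\rho\beta(\|d_t\|+3\|y^{t+1}-y^t\|)$, where $\rho\beta=300\kappa L$. The constraint residual has norm $\|\lambda_{t+1}-\lambda_t\|/\rho$. Thus
\[
\sum_{t=1}^T\mathcal R(x_t,y^t,\lambda_t)\le W+Ck\kappa^2(X+Y)+\frac{\sigma Z}{(300L)^2}.
\]
Taking expectations and dividing by $T$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By smoothness and the first condition in \eqref{eq:inner},
\[
F(x_{t+1},y^{t+1})-F(x_t,y^t)\le-\ip{\varepsilon_t}{d_t}-\tfrac L2\|d_t\|^2\le\tfrac1L\|\varepsilon_t\|^2-\tfrac L4\|d_t\|^2 .
\]
Hence $X_t\le4L\Delta+4E_t$, and Lemma \ref{l4} applies. Feasibility and the second condition give
\[
\mathcal R(x_{t+1},y^{t+1},\lambda_{t+1})^{1/2}\le\sqrt{L\Delta/T}+\|\varepsilon_t\|+3L\|d_t\| .
\]
Squaring and averaging gives the rate. For the last claim, take $T=\lceil CL\Delta/\epsilon\rceil$ and use \eqref{eq:gamma}.
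\end{proof}

\subsection{Theoretical Analysis of the Lower Bounds}
We first construct a normalized instance on which it is hard to find a point with $\|\nabla f\|\le1$. It hides $K$ directions, each of which is a sum of contributions from all $n$ components. A system of gates forces the algorithm to find these directions in order. Symbols introduced below are local to this subsection.

Let $K$ be a power of two and $p=\lfloor d/3\rfloor$. Put $\tau=\sqrt n/\gamma$ for part (a) and $\tau=1$ for part (b). We assume $p\ge C\log(2nK)$. For a unit vector $w$, define
\[
s_w(\zeta)=\frac{\ip w\zeta}{\sqrt{1+\|\zeta\|^2}}.
\]
We have $|s_w|\le1$, $\|\nabla s_w\|\le1$ and $\|\nabla^2s_w\|\le C$. Let $a_0=500$.

\begin{lemma}\label{l5}
If $a\ge a_0$ and $\|\zeta-a\nabla s_w(\zeta)\|\le2$, then $s_w(\zeta)>0.9$. Moreover, $s_b(\zeta)<0.4$ for every unit vector $b$ with $|\ip bw|\le\frac14$.
\end{lemma}
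\begin{proof}
Let $q=\sqrt{1+\|\zeta\|^2}$, and let $\theta$ be the angle between $\zeta$ and $w$. The radial part of $\nabla s_w(\zeta)$ is $\cos\theta/q^3$, and its tangential part has norm $\sin\theta/q$. In particular $\|\nabla s_w(\zeta)\|\ge q^{-3}$, which also holds at $\zeta=0$.

If $\|\zeta\|\le4$, the residual is at least $500\cdot17^{-3/2}-4>2$. Hence $\|\zeta\|>4$. The radial and tangential parts of the residual now give $a\cos\theta/q^3>2$ and $a\sin\theta/q\le2$. Thus $\cos\theta>0$ and $\tan\theta<1/17$. It follows that $s_w(\zeta)>4\cos\theta/\sqrt{17}>0.9$ and $s_b(\zeta)\le\frac14+\frac1{17}$.
\end{proof}

\paragraph{The components.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put
\[
C_1=4a_0\sup\chi',\qquad \nu=100(C_1+2),\qquad M=2\log(100K).
\]
By \eqref{eq:sphere}, we can fix unit vectors $b_1,\dots,b_K\in\R^p$ whose pairwise inner products lie in $[-\frac14,\frac14]$.

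For $i\le n$ and $l\le K$, let $W_{il}$ be independent standard Gaussian vectors in $\R^p$. Set $v_l=n^{-1/2}\sum_iW_{il}$ and $\vartheta_l=\nu v_l/\sqrt p$. Let $\mathcal G$ be the event that $\|W_{il}\|\le2\sqrt p$ and $\nu/2\le\|\vartheta_l\|\le2\nu$ for all $i,l$, and that
\begin{equation}\label{eq:sel}
\sum_{i=1}^n\max_l\ip{W_{il}}e^2\le C(n+p)M\|e\|^2\quad\text{for all }e .
\end{equation}
The Gaussian bounds above give $\Pr(\mathcal G)\ge7/8$. For \eqref{eq:sel}, take a union bound over the $K^n$ matrices formed by choosing one row $W_{il}$ for each $i$.

For $\xi,u\in\R^p$, put $\bar u=u/\sqrt{1+\|u\|^2/n}$, and define
\[
\varphi_l(\xi)=\tau^2Ms_{b_l}(\xi/\tau),\qquad
\pi_l(\xi)=\frac{e^{\varphi_l(\xi)/\tau^2}}{\sum_{l'}e^{\varphi_{l'}(\xi)/\tau^2}},\qquad
t_{il}(u)=\nu\sqrt{n/p}\,\ip{W_{il}}{\bar u}.
\]
The component-dependent parts of the instance are
\[
\text{(a)}\quad\Phi_i(\xi,u)=\tau^2\log\sum_l\pi_l(\xi)e^{t_{il}(u)/\tau^2},\qquad\qquad
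\text{(b)}\quad\Phi_i(\xi,u)=\sum_l\pi_l(\xi)t_{il}(u).
\]
Let $\Phi=\avg\Phi_i$. In both cases,
\begin{equation}\label{eq:Phi0}
\Phi(\xi,0)=0,\qquad\nabla_u\Phi(\xi,0)=\vartheta(\xi):=\sum_l\pi_l(\xi)\vartheta_l .
\end{equation}

\begin{lemma}\label{l6}
There is a number $L_0=CM^2\ge1$ such that, on $\mathcal G$, we have $|\Phi_i|\le2\nu n$ and $\|\nabla^2\Phi\|\le L_0$. In case (a), we also have $\nabla^2\Phi_i\succeq-L_0I$ and $\avg\|\nabla^2\Phi_i\,e\|\le\gamma L_0$ for every unit vector $e$.
\end{lemma}
\begin{proof}
On $\mathcal G$ we have $|t_{il}|\le2\nu n$, $\|\nabla t_{il}\|\le2\nu\sqrt n$ and $\|\nabla^2t_{il}\|\le C$. Also $\|\nabla\varphi_l\|\le\tau M$ and $\|\nabla^2\varphi_l\|\le CM$. The bound on $|\Phi_i|$ follows.

In case (a), let $z_{il}=\varphi_l+t_{il}$, so that $\Phi_i=\tau^2\log\sum_le^{z_{il}/\tau^2}-\tau^2\log\sum_le^{\varphi_l/\tau^2}$. Differentiating twice gives
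\[
\nabla^2\Phi_i=N_i+\Sigma_i,\qquad\|N_i\|\le CM^2,\qquad\Sigma_i=\tau^{-2}\,\mathrm{Cov}_l(\nabla z_{il})\succeq0,
\]
where $l$ has probability proportional to $e^{z_{il}/\tau^2}$. Let $\alpha_i=\max_l|\ip{\nabla z_{il}}e|/\tau$. The Jacobian of $u\mapsto\bar u$ has norm at most one, so \eqref{eq:sel} and $\gamma^2\le\min\{n,d\}$ give
\[
\avg\alpha_i^2\le2M^2+C\,\frac{\gamma^2(n+p)}{np}\,M\le CM^2 .
\]
Finally, $e^T\Sigma_ie\le\alpha_i^2$ and $\|\Sigma_ie\|\le\alpha_i\max_l\|\nabla z_{il}\|/\tau\le\alpha_i(M+2\nu\gamma)$. Averaging proves the claims for (a).

For case (b), we use the smaller projection $\bar u=u/\sqrt{1+\|u\|^2}$ in the definition of $t_{il}$. This preserves \eqref{eq:Phi0} and the bound on $|\Phi_i|$. Then $\Phi=\ip{\vartheta(\xi)}{\bar u}$ with $\|\bar u\|\le1$. The Hessian bound follows from $\sum_l\|\nabla\pi_l\|\le2M$ and $\sum_l\|\nabla^2\pi_l\|\le CM^2$.
\end{proof}

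From here on, case (b) always refers to the instance with this smaller projection.

\paragraph{The gates.} Let $\Lambda=4\nu L_0$ and $\ell_j=2^j/\Lambda$. Let $j_0$ be the first index with $\ell_{j_0}\ge\tau$, and let $j_1=j_0+\log_2K$. Fix a smooth $\Theta$ with $0\le\Theta'\le1$, with $\Theta=0$ on $(-\infty,\frac18]$, and with $\Theta'=1$ on $[\frac14,\infty)$.

At each level $j\le j_1$, we define a function $q_j$ and an ordered family of pairs $(g,\Gamma)$ on a common space. Each $g$ takes values in $[a_0\tau-O_j,a_0\tau]$. Level $0$ has $O_0=2a_0\tau$,
\[
q_0=\Phi+\frac{\|\xi\|^2}{2\tau}+\frac\Lambda2\|u\|^2,
\]
and $K$ pairs, called \emph{leaves}. Leaf $l$ is
\[
g=-a_0\tau s_{b_l}(\xi/\tau),\qquad \Gamma=\chi\big(s_{-v_l/\|v_l\|}(\Lambda u)\big).
\]
Higher levels add new blocks of variables, each of dimension $p'=\lfloor p/(2j_1)\rfloor$. All pairs of a level share the same new blocks. We obtain $q_j$ by adding $\|z\|^2/(2\ell_j)$ to $q_{j-1}$ for each new block $z$. Every new pair receives its own independent random directions in $\R^{p'}$, called \emph{links}. Write $\ell=\ell_j$.
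\begin{itemize}
\item If $j\le j_0$, add one block $z_1$. Extend each pair $(g_1,\Gamma_1)$ using a link $w_1$:
\[
s_1=s_{w_1}(z_1/\ell),\qquad g=g_1-a_0\ell\,\Gamma_1(1+s_1),\qquad\Gamma=\chi(s_1).
\]
Here $O_j=O_{j-1}+2a_0\ell$.
\item If $j>j_0$, add two blocks $z_1,z_2$. Merge consecutive pairs $(g_1,\Gamma_1)$, $(g_2,\Gamma_2)$ two at a time, using links $w_1,w_2$. With $s_\iota=s_{w_\iota}(z_\iota/\ell)$ and $\hat g_\iota=g_\iota-a_0\ell\,\Gamma_\iota(1+s_\iota)$ for $\iota=1,2$, set
\[
g=(1-\chi(s_1))\hat g_1+\chi(s_1)(\hat g_2-O_{j-1}-2a_0\ell)-a_0\ell\,\Theta(s_1),\qquad\Gamma=\chi(s_2).
\]
Here $O_j=2O_{j-1}+5a_0\ell$.
\end{itemize}
Level $j_1$ has a single pair $(g_*,\Gamma_*)$. The instance is
\[
f_i=\Phi_i+(q_{j_1}-\Phi)+g_*,\qquad\text{so that}\qquad f=q_{j_1}+g_* .
\]
It uses at most $3p\le d$ coordinates and ignores the others. Note that $q_{j_1}-\Phi$ is a fixed quadratic.

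\begin{lemma}\label{l7}
On $\mathcal G$, the inequality $\|\nabla f(x)\|\le1$ implies $\Gamma_*(x)=1$. Moreover, $\|\nabla^2(f_i-\Phi_i)\|\le CM^2$ and $f(0)-\inf f\le Cj_1K\tau$.
\end{lemma}
\begin{proof}
We show by induction that every pair of level $j$ satisfies
\begin{equation}\label{eq:inv}
\|\nabla(q_j+g)-\omega\nabla\Gamma\|\le1\ \text{ for some }\omega\in[0,4a_0\ell_j]\quad\Longrightarrow\quad\Gamma=1 .
\end{equation}
The first claim is the case $j=j_1$, $\omega=0$.

\emph{Leaf $l$.} We have $\omega\|\nabla\Gamma\|\le C_1$. By \eqref{eq:Phi0}, the $u$-block of the hypothesis gives
\[
\|\Lambda u+\vartheta(\xi)\|\le1+C_1+L_0\|u\| .
\]
Since $\|\vartheta(\xi)\|\le2\nu$ and $\Lambda=4\nu L_0$, this implies $L_0\|u\|\le1$. Hence $\|\Lambda u+\vartheta(\xi)\|\le\nu/100$, and $\|\nabla_\xi\Phi\|\le1$ by \eqref{eq:Phi0}. The $\xi$-block therefore satisfies Lemma \ref{l5} with $\zeta=\xi/\tau$ and $w=b_l$. Thus $1-\pi_l(\xi)\le Ke^{-M/2}=1/100$. We conclude that $\|\Lambda u+\vartheta_l\|\le\nu/20\le\|\vartheta_l\|/10$. As $\|\vartheta_l\|\ge100$, this gives $\Gamma=1$.

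\emph{Extension.} In the old variables, the vector in \eqref{eq:inv} is $\nabla(q_{j-1}+g_1)-a_0\ell(1+s_1)\nabla\Gamma_1$. Induction gives $\Gamma_1=1$. The new block then has the form $\zeta-a\nabla s_{w_1}(\zeta)$ with $\zeta=z_1/\ell$ and $a\ge a_0$. Lemma \ref{l5} gives $\Gamma=1$.

\emph{Merge.} The $z_1$-block is $\zeta-a\nabla s_{w_1}(\zeta)$, where
\[
a=\chi'(s_1)\,\frac{\hat g_1-\hat g_2+O_{j-1}+2a_0\ell}{\ell}+a_0(1-\chi(s_1))\Gamma_1+a_0\Theta'(s_1).
\]
All three terms are nonnegative. If $s_1\ge\frac14$, the last term equals $a_0$. If $s_1<\frac14$, then $\chi(s_1)=0$, the old variables give $\Gamma_1=1$ as before, and the middle term equals $a_0$. In either case Lemma \ref{l5} gives $\chi(s_1)=1$. The extension argument now applies to $(g_2,\Gamma_2)$ and $z_2$, and yields $\Gamma=1$.

\emph{Size bounds.} The recursions give $O_{j_0}\le C\ell_{j_0}$ and $O_j\le Cj\ell_j$ for $j\ge j_0$. A gate of level $j$ has gradient at most $C/\ell_j$ and Hessian at most $C/\ell_j^2$. Let $A_j$ and $A'_j$ be the largest gradient and Hessian norms of the functions $g$ at level $j$. Then $A_0,A'_0\le C$. A merge is a convex combination, so the product rule gives, in both cases,
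\[
A_j\le A_{j-1}+Cj,\qquad A'_j\le A'_{j-1}+C(j+A_{j-1})/\ell_j .
\]
Hence $A'_{j_1}\le C\Lambda\sum_j j^22^{-j}\le CM^2$. The quadratic terms have Hessian at most $\Lambda$. Finally, $q_{j_1}(0)=0$ and $q_{j_1}\ge\frac{\Lambda-L_0}2\|u\|^2-2\nu\|u\|\ge-C$. So the gap is at most $C+O_{j_1}\le Cj_1K\tau$.
\end{proof}

\paragraph{The oracle.} Given $\delta_0>0$, let $[\Phi_i]$ be $\Phi_i$ clipped to $[-2\nu n,2\nu n]$ and rounded to a nearest multiple of $\delta_0$. The oracle returns $f_i-\Phi_i+[\Phi_i]$. On $\mathcal G$, its error is at most $\delta_0$. The \emph{message} $[\Phi_i]$ takes at most $e^{b_0}$ values, where $b_0=\log(3+4\nu n/\delta_0)$. Put
\[
N=\Big\lfloor\frac{np}{4096\,b_0}\Big\rfloor,\qquad Q=\lfloor KN/2\rfloor .
\]

\begin{lemma}\label{l8}
Suppose that $N\ge2$ and $p'\ge C\log(2npKj_1)$. For every randomized algorithm with at most $Q$ queries, the output satisfies $\Pr(\Gamma_*(\hat x)>0)\le\frac14$. The probability includes the random instance.
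\end{lemma}
\begin{proof}
Fix the seed of the algorithm. We may assume that it makes exactly $Q$ queries, and we regard its output as a further, unanswered query.

\emph{Step 1: locality.} We list the leaves and links of each pair recursively. An extension appends its link to the old list. A merge takes the first list, then $w_1$, then the second list, then $w_2$. A point \emph{hits} a leaf if the gate of that leaf is positive there. It hits a link if the corresponding value $s_1$ or $s_2$ exceeds $\frac18$.

Suppose that $x$ hits neither leaf $l$ nor any link listed after it. We claim that $\Gamma_*(x)=0$ and $g_*(x)=g^{[l]}(x)$, for a function $g^{[l]}$ that depends only on $v_1,\dots,v_{l-1}$ and on the links before leaf $l$. This follows by induction along the pairs containing leaf $l$:
\begin{itemize}
\item At the leaf, $g$ is a fixed function and $\Gamma=0$.
\item In an extension, or in a merge with the leaf in the first pair, we have $\Gamma_1=\chi(s_1)=\Theta(s_1)=0$. Thus $g=g_1$.
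\item In a merge with the leaf in the second pair, we have $\hat g_2=g_2$, and the other terms involve only earlier items.
\end{itemize}
In each extension or merge the new gate vanishes, because its link is not hit.

\emph{Step 2: an ideal run.} Keep a pointer, initially $l=1$. At each query, increase $l$ as long as $l\le K$ and the query hits leaf $l$. Stop if $l>K$. Otherwise answer using $g^{[l]}$ in place of $g_*$.

While the pointer's leaf precedes a given link, this run does not depend on that link. There are at most $K(j_1+2)$ links. By \eqref{eq:sphere}, the probability that some query hits a link after the current leaf is at most
\[
K(j_1+2)(Q+1)e^{-p'/128}\le\tfrac18 .
\]
If this does not happen and the pointer stays at most $K$, then the ideal and real runs agree and $\Gamma_*(\hat x)=0$. It remains to show that the ideal pointer exceeds $K$ with probability at most $\frac18$. For this, we also fix all links.

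\emph{Step 3: information.} Let $\Pi$ be the sequence of messages in the ideal run, padded with zeros to length $Q$. Write $W_l=(W_{il})_{i\le n}$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{l=1}^KI(W_l;\Pi\mid W_{<l})\le Qb_0 .
\end{equation}
Define the $l$-th \emph{frozen run} as follows. Follow the ideal run until it ends or the pointer reaches $l$. In the latter case, hold the pointer at $l$ for $N$ queries, including the current one, or until the algorithm ends. Let $\Pi_l$ be the messages of this run. Those sent before the pointer reaches $l$ are determined by $(\Pi,W_{<l})$, so
\begin{equation}\label{eq:frozen}
I(W_l;\Pi_l\mid W_{<l})\le I(W_l;\Pi\mid W_{<l})+Nb_0 .
\end{equation}

Given $W_{<l}$, the queries and the stopping rule of the frozen run are functions of earlier messages. Each message depends only on the query and on the vectors of one component. Hence each event $\{\Pi_l=\text{const}\}$ is a product set over the components. It follows that $W_{1l},\dots,W_{nl}$ are independent given $(\Pi_l,W_{<l})$.

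We use the following form of the entropy power inequality \cite{DCT}: independent random vectors $X_i$ with finite second moments and finite differential entropies satisfy
\[
\mathsf h\Big(n^{-1/2}\sum_iX_i\Big)\ge\avg\mathsf h(X_i).
\]
It applies to our conditional laws, whose densities are bounded by multiples of the Gaussian density. Given only $W_{<l}$, the vectors $v_l$ and $W_{il}$ are all standard Gaussian. Subtracting conditional entropies therefore gives
\begin{equation}\label{eq:epi}
I(v_l;\Pi_l,W_{<l})=I(v_l;\Pi_l\mid W_{<l})\le\tfrac1nI(W_l;\Pi_l\mid W_{<l}).
\end{equation}

\emph{Step 4: counting.} Let $\mathcal S_l$ be the event that one of the at most $N$ frozen queries hits leaf $l$. These queries are functions of $(\Pi_l,W_{<l})$. For an independent copy of $v_l$, the event would have probability at most $Ne^{-p/32}\le e^{-p/64}$, by \eqref{eq:sphere}. The data processing inequality for relative entropy thus gives
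\[
\Pr(\mathcal S_l)\le\frac{64}p\big(I(v_l;\Pi_l,W_{<l})+\log2\big).
\]
Combining this with \eqref{eq:chain}--\eqref{eq:epi}, we obtain
\[
\frac1K\sum_{l=1}^K\Pr(\mathcal S_l)\le\frac{64}p\Big(\frac{2Nb_0}n+\log2\Big)\le\frac1{16}.
\]
So, with probability at least $\frac78$, fewer than $K/2$ of the events $\mathcal S_l$ occur. If $\mathcal S_l$ fails, the ideal pointer can leave $l$ only after $N$ queries have been answered at $l$. Passing all leaves would then take more than $KN/2\ge Q$ answered queries, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemmas \ref{l6} and \ref{l7}, there is $L_*=CM^2$ such that, on $\mathcal G$, the normalized instance satisfies Assumption \ref{a1} with constant $L_*$. In case (a), it also satisfies Assumption \ref{a2} with $\varsigma=1$. Integrating the Hessian bounds along segments gives $L_1\le\gamma L_*$ in that case.

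Replace each component, and its oracle, by the rescaled function
\[
x\longmapsto\frac{4\epsilon L_*}L\,f_i\Big(\frac{Lx}{2\sqrt\epsilon L_*}\Big),\qquad\text{with}\qquad\delta_0=\frac{L\delta}{4\epsilon L_*},
\]
and start at $x_0=y^0=0$. This multiplies gradients by $2\sqrt\epsilon$, changes $L_*$ to $L$, and makes the oracle error at most $\delta$.

Let $K$ be the largest power of two not exceeding $T_\epsilon/(C_2\Xi^3\tau)$, where $C_2$ is a large absolute constant. For large $C_0$, the hypotheses ensure that $K\ge1$ exists. We have $M,j_1,b_0=O(\Xi)$. Thus the rescaled gap is at most $C\epsilon\Xi^3K\tau/L\le\Delta$, and the instance is admissible on $\mathcal G$. The condition $d\ge\Xi^{C_0}$ implies all the dimension conditions above, as well as $N\ge2$.

Suppose that an algorithm makes at most $Q/8$ queries in expectation on every admissible instance, and truncate it after $Q$ queries. The event $\mathcal G$ fails with probability at most $\frac18$. By Markov's inequality, the probability that $\mathcal G$ holds and truncation occurs is at most $\frac18$. By Lemmas \ref{l7} and \ref{l8}, with probability at least $\frac12$ the instance is admissible and the original algorithm returns a point with $\|\nabla f(\hat x)\|^2>4\epsilon$. Hence this happens with probability at least $\frac12$ on some fixed admissible instance.

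For our constraint,
\[
\mathcal R(\hat x,\hat y,\hat\lambda)\ge\|\nabla f(\hat x)-\hat\lambda\|^2+\|\hat\lambda\|^2\ge\tfrac12\|\nabla f(\hat x)\|^2 .
\]
So $\E\mathcal R>\epsilon$ on that instance. A correct algorithm therefore needs more than
\[
\frac Q8\ge\frac{nd\,T_\epsilon}{C\,\Xi^4\,\tau}
\]
queries in expectation on some admissible instance. Substituting $\tau=\sqrt n/\gamma$ proves (a), and substituting $\tau=1$ proves (b).
\end{proof}

\end{document}
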